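# Corruption-tolerant bandits by counting majorities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained regret analysis of rUCB-MAB, the median-based bandit algorithm of Kapoor, Patel and Kar. It rests on one coin-tossing lemma and one lemma on Gaussian tails. Their main regret theorem is false as printed, as we show with a two-armed example. We prove it for the unchanged algorithm, under the same gap condition and with the same leading constant, after adding one sublinear term and bounding the corruption rate away from one half. Neither amendment can be dropped. The printed bounds follow verbatim when corruptions are absent or of moderate size, and for corruptions of any size once the initialization is lengthened. Without that change, they hold up to an absolute factor in the corruption term.

**Keywords** Multi-armed bandits · Stochastic corruption · Sample median

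## 1 Introduction

Bandit algorithms in advertising and recommendation learn from feedback that may be forged or misrecorded. Kapoor et al. (2019) model this with an adversary that replaces each reward, with probability $\eta$, by a value of magnitude at most $B$. Their algorithm rUCB-MAB is an upper confidence bound (UCB) rule built on the sample median.

Their main result (Theorem 2 there) concerns $K$ Gaussian arms with standard deviations at most $\sigma_0$, best mean $\mu^*$ and gaps $\Delta_i$. It asserts that if $\eta\le\Delta_{\min}/(4e\sigma_0)$, then the regret after $T$ rounds satisfies

$$
\bar R_T\le C\sum_{i:\Delta_i>0}\frac{\sigma_0^2\ln T}{\Delta_i}+\eta(\mu^*+B)T,
\qquad
\bar R_T\le C'\sqrt{KT\ln T}+\eta(\mu^*+B)T. \tag{1}
$$

In their proof, arm $i$ contributes $16e^2\sigma_0^2\ln T/\Delta_i+35\Delta_i$. The constants $C,C'$ therefore depend on $\sigma_0$ and the largest gap. Our aim is a simple proof of this result, and we begin with what can and cannot be proved.

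*The printed statement is false.* On a fixed instance with bounded corruptions and $\eta=1/4$, the regret exceeds $\eta(\mu^*+B)T$ by $\Omega(T^{0.96})$. If $\eta>1/2$, which the printed hypothesis permits, the excess can be linear.

*One extra term repairs it.* We prove (1) with an explicit additional term $E_T=o(T)$. We first treat $\eta\le1/4$, the range Kapoor et al. adopt in their Corollary 1, and then extend the argument to $\eta\le0.48$. We make no claim for $0.48<\eta\le1/2$.

*The proof is elementary.* The only outside result it quotes is the maximal inequality for nonnegative martingales.

### 1.1 Organization

Section 2 compares the argument with earlier ones, and Sect. 3 fixes notation. Section 4 gives the model, the counterexample and the regret bounds. Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Related works and our contributions

Three bodies of work are relevant: the original analysis, later algorithms for contaminated rewards, and the classical tools that we reuse.

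### 2.1 The original analysis

Kapoor et al. (2019) invoke a robust estimation theorem of Lai et al. (2016). From it they assert, in their inequality (2), that the median of $n$ rewards is within $e\sigma_i(\eta+\sqrt{\ln t/n})$ of the mean with probability $1-4/t^2$. This fails for small $n$. A single reward is corrupted with probability $\eta$, and it may then lie anywhere in $[-B,B]$.

We replace the imported theorem by a direct calculation, Lemma 2, which comes with an explicit range of validity. The rounds lost outside that range account for $E_T$.

### 2.2 Bandits with contaminated rewards

The closest work is that of Guan et al. (2020). They observed that one infinitely negative corruption can make rUCB-MAB abandon the best arm, and they added forced exploration to prevent this. Both the observation and the remedy are theirs. Our counterexample is a quantitative version for a fixed finite $B$, which is the setting of (1). Fan and Glynn (2025) study a similar mechanism for misspecified UCB rules.

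The analysis of Guan et al. is the simplest valid one we know for a median UCB rule in this model. It assumes separated quantiles and a lower bound on the density near them. It then uses a concentration lemma that requires separate control of the fraction of corrupted samples. For Gaussian arms, the exploration rate and the bonus must exceed thresholds that depend on $\Delta_{\min}$.

Our proof has no auxiliary quantile levels or density windows to choose for each instance, no separate control of the corrupted fraction, and no exploration schedule. One count covers the original index, with or without forced exploration.

Other algorithms use trimmed and shorth means (Niss and Tewari 2020) or Huber's estimator (Mathieu et al. 2024). Agrawal et al. (2024) combine the median with forced exploration and an information-based index, and obtain asymptotic optimality for every $\eta<1/2$. Lykouris et al. (2018) and Jin and Zhou (2026) instead measure corruption by a total budget. None of these results is a regret bound for rUCB-MAB.

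### 2.3 Classical tools

The three-way split of suboptimal pulls comes from Auer et al. (2002). Drawing rewards in advance and comparing indices with a fixed threshold are textbook devices (Lattimore and Szepesvári 2020, Chaps. 4 and 8). Reducing a median to a binomial tail is also standard, including under contamination (Altschuler et al. 2019; Tang et al. 2026). Lemma 1 is the usual likelihood-ratio form of Chernoff's bound. Lemma 2(a) is a classical bound on the normal integral (Chu 1955; see also Pólya 1949).

Our contribution is Lemma 2(b), the count that it makes possible, and the resulting corrected theorem.

## 3 Notation

For a standard normal variable $Z$, we write $\varphi$ for its density and set

$$
q(x)=\mathbb P[Z>x],\qquad p(x)=q(x)+\eta\,(1-q(x)).
$$

The median of an even number of values may be any point between the two middle values. Under every such convention, at least half of the values are at most the median, and at least half are at least the median.

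## 4 Robust multi-armed bandits

### 4.1 Problem setting

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $i$ has Gaussian rewards with mean $\mu_i$ and standard deviation $\sigma_i\le\sigma_0$. Fix a best arm $i^*$, with mean $\mu^*$, and put $\Delta_i=\mu^*-\mu_i$. The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$.

Let $T_i(t)$ be the number of pulls of arm $i$ before round $t$. Let $\tilde\mu_{i,t}$ be the median of the rewards received on those pulls.

> **Algorithm 1** rUCB-MAB with $m$ initial pulls
>
> 1. Cycle through the arms until each has been pulled $m$ times.
> 2. In each later round $t$, pull an arm $I_t$ that maximizes the index $\tilde\mu_{i,t}+e\sigma_0\sqrt{\ln t/T_i(t)}$.

The algorithm of Kapoor et al. is the case $m=1$.

### 4.2 Adversary model

Each arm carries a sequence of *entries* $(z,Z)$, where $z$ is Bernoulli with mean $\eta$ and $Z$ is standard normal. All these variables are independent. The $n$th pull of arm $i$ uses its $n$th entry.

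If $z=0$, the player receives $r_t=\mu_i+\sigma_iZ$. If $z=1$, the player receives a value $\zeta_t\in[-B,B]$ chosen by the adversary. This value may depend on the whole past and on the current clean reward, so the model includes the stochastic adversary of Kapoor et al.

Call an entry *$x$-high* if $z=1$ or $Z>x$, and *$x$-low* if $z=1$ or $Z<-x$. Each property has probability $p(x)$, and neither depends on the adversary's choices.

### 4.3 Notions of regret

The regret and the uncorrupted regret are

$$
\bar R_T=\mu^*T-\mathbb E\sum_{t=1}^Tr_t,\qquad \bar R_T^*=\mathbb E\sum_{t=1}^T\Delta_{I_t}.
$$

Put $D=\mu^*+B$. Since $\mathbb E[r_t]\ge(1-\eta)\mathbb E[\mu_{I_t}]-\eta B$, we have

$$
\bar R_T\le(1-\eta)\bar R_T^*+\eta DT, \tag{2}
$$

with equality if every corruption equals $-B$. It therefore suffices to study $\bar R_T^*$.

### 4.4 A regret lower bound for rUCB-MAB

The following instance has gap $11>4e$, so it satisfies the gap condition for every $\eta$.

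**Theorem 1** *Run Algorithm 1 with $m=1$ and $\sigma_0=1$ on the arms $\mathcal N(12,1)$ and $\mathcal N(1,1)$. Fix $B>0$ and let every corruption equal $-B$.*

*(a) If $0<\eta\le1/4$, then $\bar R_T^*=\Omega(T^{1-\beta})$, where $\beta=e^2\ln(1/\eta)/(2B^2)$.*

*(b) If $1/2<\eta<1$, then $\bar R_T^*=\Omega(T)$.*

For $\eta=1/4$ and $B=12$ we get $\beta<0.04$. Equality holds in (2), so both bounds in (1) fail, even if $C$ and $C'$ may depend on the entire instance. The example also contradicts the uncorrupted regret bound in Theorem 3 of Kapoor et al.

### 4.5 Regret upper bounds for rUCB-MAB

The analysis uses two lemmas. The first says that a minority outcome rarely fills half of a long initial segment.

**Lemma 1** *Consider independent trials with success probability $\theta\le1/2$, and let $s\ge1$ be real. The probability that, for some $n\ge s$, at least half of the first $n$ trials succeed is at most*

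$$
\min\left\{4\theta,\ \big(4\theta(1-\theta)\big)^{s/2}\right\}.
$$

The second bounds a contaminated Gaussian tail by a clean one, as long as the tail is not too small compared with $\eta$.

**Lemma 2** *(a) For all $x\ge0$, we have $4q(x)(1-q(x))\le e^{-x^2/2}$.*

*(b) Let $u\ge0$ and $x=e(\eta+u)$. If $q(x)\ge\min\{2\eta,1/4\}$, then $p(x)\le q(2u)$.*

To state the regret bound, define

$$
\ell_T=\ln T+2\ln\ln T+5,\qquad
\gamma=\max\left\{\frac1{128},\ \frac12\ln\frac1{12\eta}\right\},
$$

with $\gamma=\infty$ when $\eta=0$. If $\eta=0$ or $D\le0$, set $E_T=0$. Otherwise set

$$
\alpha=\frac{e^2\sigma_0^2\gamma}{D^2},\qquad
E_T=\min\{3D,\Delta_{\max}\}\sum_{t=1}^T\min\left\{12\eta,\ e^{-\gamma m},\ t^{-\alpha}\right\}.
$$

**Theorem 2** *Suppose that $\eta\le\Delta_{\min}/(4e\sigma_0)$ and $\eta\le1/4$. For every $m\ge1$, Algorithm 1 satisfies*

$$
\bar R_T^*\le\sum_{i:\Delta_i>0}\left(\frac{16e^2\sigma_0^2\,\ell_T}{\Delta_i}+\Big(m+\frac1\gamma\Big)\Delta_i\right)+E_T \tag{3}
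$$

*and*

$$
\bar R_T^*\le\sqrt{16e^2\sigma_0^2KT\ell_T+\Big(m+\frac1\gamma\Big)T\sum_i\Delta_i^2}\;+E_T. \tag{4}
$$

*Both bounds hold for $\bar R_T$ after adding $\eta(\mu^*+B)T$.*

For a fixed instance with $\alpha<1$, the extra term is $O(T^{1-\alpha})$. On the instance of Theorem 1, $\alpha/\beta\to1$ as $\eta\to0$ and $B\to\infty$. Thus a polynomial term is necessary, and $\alpha$ is asymptotically sharp.

Each of the three quantities in the minimum defining $E_T$ gives a form of (1).

**Corollary 1** *Under the hypotheses of Theorem 2, the following hold with $C,C'$ depending only on $\sigma_0$ and $\Delta_{\max}$.*

*(a) For $m=1$, both bounds in (1) hold as printed if $\eta=0$ or $\mu^*+B\le e\sigma_0\sqrt\gamma$.*

*(b) For $m=1$ in all other cases, they hold with $\eta(\mu^*+B)T$ multiplied by $37$. On a fixed instance, this factor can be replaced by $1+o(1)$ as $T\to\infty$.*

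*(c) For $m=\lceil128\ln T\rceil$, they hold as printed for every $B$.*

*Relaxing the conditions on $\eta$.* The same proof gives two extensions.

**Corollary 2** *(a) Theorem 2 also holds for $1/4<\eta\le0.48$, with $\gamma=1/20000$.*

*(b) The condition $\eta\le\Delta_{\min}/(4e\sigma_0)$ may be dropped at the cost of adding $4e\eta\sigma_0T$ to the bounds.*

## 5 Discussion and future work

The median can mislead the player only when half of an arm's entries are unfavourable. For moderate deviations, this is about as unlikely as it is without corruption. For large deviations, corruptions dominate, and an early run of them can keep the best arm out of play. The term $E_T$ measures this loss.

We have not optimized the constants $37$ and $128$, or determined the exact corruption rate at which the gap condition stops being sufficient.

We also have not treated the separate linear contextual bound of Kapoor et al. (their Theorem 7), which needs an amendment of its own. Take dimension one, the single context $1$, model parameter $1$, no noise, $B=1$ and $\eta=1/20$. Their eigenvalue ratio is then $1/19<1/16$. If every twentieth reward is replaced by $-1$, every policy has regret $2\lfloor T/20\rfloor$. For large $T$ this exceeds the stated bound $C\sqrt{T\log T}+\eta BT$.

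## A Proofs from Sect. 4

**Proof of Lemma 1** Ville's inequality (Ville 1939) states that a nonnegative martingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

We may assume $\theta>0$. Let $S_n$ count the successes in the first $n$ trials. Then

$$
L_n=(2\theta)^{-S_n}(2-2\theta)^{-(n-S_n)}
$$

is such a martingale. Suppose that $n\ge s$ and $S_n\ge n/2$. Since $\theta\le1-\theta$,

$$
1/L_n\le\big(4\theta(1-\theta)\big)^{n/2}\le\big(4\theta(1-\theta)\big)^{s/2}.
$$

If $n\ge2$, the middle expression is also at most $4\theta$. If $n=1$, then $1/L_1=2\theta$. Ville's inequality now gives the claim. □

**Proof of Lemma 2** Write $q=q(x)$.

(a) The square $[-x,x]^2$ contains the centred disk of radius $x$. Comparing their standard Gaussian measures gives $(1-2q)^2\ge1-e^{-x^2/2}$, which is the claim.

(b) Put $c=\sqrt{2\pi}/4$, so that (a) reads $\varphi(x)\ge q(1-q)/c$. Since $\varphi$ decreases on $[2u,x]$,

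$$
q(2u)-q\ge(x-2u)\varphi(x)\ge(x-2u)\,q(1-q)/c.
$$

We need the left side to be at least $\eta(1-q)$. It suffices to show that $c\eta/q\le x-2u$.

If $q\ge1/4$, then $c\eta/q\le\sqrt{2\pi}\,\eta\le e\eta\le x-2u$.

If $q\ge2\eta$, use $c(1-2q)\le2cx\varphi(0)=x/2$ to get

$$
\frac{c\eta}q=2c\eta+c(1-2q)\frac\eta q\le2\eta+\frac x4\le2\eta+\Big(1-\frac2e\Big)x=x-2u.\qquad\square
$$

**Proof of Theorem 1** (a) Let $n=\lfloor e^2\ln T/B^2\rfloor+1$. Consider two independent events.

- The first $\lfloor n/2\rfloor+1$ entries of arm 1 are corrupted. This has probability at least $\eta^{3/2}T^{-\beta}$.
- In every nonempty initial segment of arm 2, fewer than half of the entries are $1$-low. Since $p(1)\le7/16$, Lemma 1 gives this probability at least $1-\sqrt{63/64}\ge1/128$.

Suppose both occur. The index of arm 2 is then always nonnegative. If arm 1 reaches $n$ pulls, its index through round $T$ is at most $-B+e\sqrt{\ln T/n}<0$, so it is not pulled again. Hence

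$$
\bar R_T^*\ge\frac{11}{128}\,\eta^{3/2}\,(T-n)\,T^{-\beta}.
$$

(b) Apply Lemma 1 to each arm with $\theta=1-\eta$ and $s=1$. With positive probability, corrupted entries form a strict majority of every nonempty initial segment of both arms. Both medians then always equal $-B$, so the algorithm always chooses a least-pulled arm. On this event, arm 2 receives at least $\lfloor T/2\rfloor$ pulls. □

**Proof of Theorem 2** Rescale so that $\sigma_0=1$. Define $a$ by $q(a)=\min\{2\eta,1/4\}$, with $a=\infty$ if $\eta=0$. Then $p(a)\le\min\{3\eta,7/16\}$, and so $4p(a)(1-p(a))\le e^{-2\gamma}$. Lemmas 1 and 2(a) give two facts about the entries of any arm.

- **(A)** A property of probability at most $q(2u)$, where $u\ge0$, holds for at least half of the first $n$ entries with probability at most $e^{-nu^2}$.
- **(B)** A property of probability at most $p(a)$ holds for at least half of the first $n$ entries, for some $n\ge s$, with probability at most $\min\{12\eta,e^{-\gamma s}\}$.

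*Discarded rounds.* Let $F_t$ be the event that, for some $k\ge\max\{m,\ e^2\ln t/D^2\}$, at least half of the first $k$ entries of arm $i^*$ are $a$-low. Take $F_t$ to be empty if $\eta=0$ or $D\le0$. Discard round $t$ if $F_t$ occurs and $\Delta_{I_t}\le3D$. By (B), the discarded rounds contribute at most $E_T$ to $\bar R_T^*$.

*Remaining rounds.* Fix an arm $i$ with gap $\Delta=\Delta_i>0$, and let $N_i$ count its pulls in rounds that are not discarded. Define $v$ by $e(\eta+v)=3\Delta/8$. The gap condition gives $v\ge\Delta/(8e)$.

Suppose that arm $i$ is pulled in a round $t$ after the initialization, so that $t\ge3$. Write $n=T_i(t)$ and $k=T_{i^*}(t)$. At least one of the following holds:

1. $n\le16e^2\ln T/\Delta^2$;
2. $\tilde\mu_{i,t}>\mu_i+3\Delta/8$;
3. $\tilde\mu_{i^*,t}+e\sqrt{\ln t/k}<\mu^*-3\Delta/8$.

Indeed, if all three fail, the index of $i$ is below $\mu_i+3\Delta/8+\Delta/4=\mu^*-3\Delta/8$, and the index of $i^*$ is not.

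*Type 1.* Each value of $n$ occurs for at most one pull of arm $i$. There are therefore at most $16e^2\ln T/\Delta^2$ such pulls.

*Type 2.* At least half of the first $n$ entries of arm $i$ are $(3\Delta/8)$-high. If $3\Delta/8\le a$, this has probability at most $e^{-nv^2}$, by Lemma 2(b) and (A). Otherwise it has probability at most $e^{-\gamma n}$, by (B). Summing over $n\ge1$ bounds the expected number of these pulls by $1/v^2+1/\gamma$.

*Type 3.* Fix $t$ and $k$, and put

$$
u=v+\sqrt{\ln t/k},\qquad x=e(\eta+u)=3\Delta/8+e\sqrt{\ln t/k}.
$$

At least half of the first $k$ rewards of arm $i^*$ lie below $\mu^*-x$. There are three cases.

- If $x\le a$, their entries are $x$-low. This property has probability at most $q(2u)$, by Lemma 2(b).
- If $x\ge D$, these rewards lie below $-B$ and so are uncorrupted. Their entries satisfy $Z<-x$, a property of probability $q(x)\le q(2u)$.
- If $a<x<D$, their entries are $a$-low. Moreover, $x<D$ implies $k>e^2\ln t/D^2$ and $\Delta<3D$. Since $k\ge m$, the round is discarded.

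By (A), the pair $(t,k)$ therefore produces an undiscarded pull of type 3 with probability at most

$$
e^{-ku^2}\le t^{-1}e^{-2v\sqrt{k\ln t}}.
$$

Summing over $k\ge1$ and $t$, the expected number of these pulls is at most

$$
\sum_{t=3}^T\frac1t\int_0^\infty e^{-2v\sqrt{y\ln t}}\,dy
=\frac1{2v^2}\sum_{t=3}^T\frac1{t\ln t}
\le\frac{\ln\ln T+1/2}{2v^2}.
$$

*Conclusion.* Add the three counts and the $m$ initial pulls. Since $1/v^2\le64e^2/\Delta^2$,

$$
\mathbb E[N_i]\le m+\frac1\gamma+\frac{16e^2\,\ell_T}{\Delta_i^2}.
$$

Now $\bar R_T^*\le\sum_{i:\Delta_i>0}\Delta_i\mathbb E[N_i]+E_T$, which gives (3). Since $\sum_iN_i\le T$, the Cauchy–Schwarz inequality bounds the same sum by $\big(T\sum_i\Delta_i^2\mathbb E[N_i]\big)^{1/2}$, which gives (4). The claim for $\bar R_T$ follows from (2). □

**Proof of Corollary 1** In (a), either $E_T=0$ or $\alpha\ge1$, so $E_T\le\Delta_{\max}(1+\ln T)$. In (b), $E_T\le36\eta DT$, and $E_T=o(T)$ because $\alpha>0$. In (c), $e^{-\gamma m}\le1/T$, so $E_T\le\Delta_{\max}$.

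Substitute these estimates in Theorem 2. The remaining terms are absorbed into $C$ and $C'$ using

$$
\ell_T\le8\ln T,\qquad m+1/\gamma=O(\ln T),\qquad \Delta_i\le\Delta_{\max}^2/\Delta_i,\qquad \ln T\le\sqrt{T\ln T}.\qquad\square
$$

**Proof of Corollary 2** (a) Repeat the proof of Theorem 2 with $a=4\eta$. Every threshold used there is at least $3\Delta/8\ge3e\eta/2>a$, so the cases that use Lemma 2(b) do not arise.

It remains to check (B). The function $1-p(4\eta)=(1-\eta)(1-q(4\eta))$ is a product of positive concave functions of $\eta$ on $[1/4,0.48]$, so it is log-concave. It exceeds $0.505$ at both endpoints, since $q(1)<0.16$ and $q(1.92)<0.028$. Hence $p(a)\le0.495$ throughout. This gives $4p(a)(1-p(a))\le1-10^{-4}\le e^{-2\gamma}$ and $4p(a)\le12\eta$, as required.

(b) The bound on $\mathbb E[N_i]$ uses the gap condition only for arm $i$. The arms with $\Delta_i<4e\eta\sigma_0$ together contribute at most $4e\eta\sigma_0T$. □
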